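# Cycles and Chaos in Bregmanized Nonlocal Regularization with Weight Updating

Claude

*Autonomous unpublished manuscript*

**Abstract**

Bregmanized operator splitting converges for nonlocal total variation with fixed weights. We show that this fails when the patch weights are recomputed from the iterates, whatever the regularization parameter, filtering parameter, update period and step size in $(0,1]$. For almost all Fourier masks on a large periodic grid, we construct high-contrast stripe images on which the method, started at the true image, circles forever. If the width is prime and a little more than half, but not all, of one frequency axis is sampled, this also happens from the zero start. On a small scale the iteration can imitate any differential equation in up to four variables with $5\times5$ patches, so it can also be chaotic.

## 1 Introduction

In compressive sensing, an image $z$ has to be recovered from data

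$$f=Az,$$

where $A$ retains some of the Fourier coefficients. For textured images, a successful prior is the nonlocal total variation $J_w$ of Gilboa and Osher [6]. Its weight $w(x,y)$ is large when the patches around $x$ and $y$ are alike. Zhang, Burger, Bresson and Osher [15] introduced Bregmanized operator splitting (BOS) and a preconditioned version (PBOS) for the problem

$$\min_u J_w(u)\quad\text{s.t.}\quad Au=f .$$

They proved that BOS converges along subsequences to solutions when $w$ is fixed.

Good weights are not available in advance, so their compressive sensing algorithm recomputes $w$ from the current iterate every $M$ steps. They leave the theory of this updating as an open problem. One might hope that convergence survives if the steps are short, the regularization is weak, the updates are rare, the mask is random, or the starting image is good.

In this paper we show that these conditions do not suffice. We consider periodic grids, symmetric masks containing the zero frequency, patches of size $(2r+1)\times(2r+1)$ with $r\ge1$, and an exact denoising step. The mask must satisfy a rank condition. For random masks of any fixed density in $(0,1)$, this condition holds with probability tending to one.

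- **Cycles (Theorem 1).** There is an image $z$ such that, for all small filtering parameters, the iterates started at $z$ run forever along a quadrilateral of images that fit the data. The quadrilateral does not shrink with the parameters. Under a further condition on the mask, the same happens from the start $u^0=0$ used in [15]. Raising the contrast gives an example for every choice of parameters.
- **Arbitrary dynamics (Theorem 2).** For suitable images and starting points, the iteration is a perturbed Euler scheme for any prescribed vector field in $2\le d\le 2r$ dimensions. For $r\geq 2$ it can have a horseshoe (Corollary 2).

The mechanism is as follows. The weight of an edge depends on two whole patches, but the edge pulls only on their two centers. The direction of the pull and the law governing its strength can therefore be chosen separately. A flat region of the image removes all but $d$ of the unmeasured degrees of freedom, and a few edges steer the remaining ones. Our images are constant along columns and have high contrast relative to the filtering parameter, and the resulting motion is very slow.

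Section 2 recalls the algorithm and earlier work. Section 3 treats the masks. Section 4 constructs the images and reduces the iteration to $d$ variables. The theorems are proved in Section 5. Section 6 gives examples, including a fast oscillation that occurs under strong regularization.

## 2 Operator Splitting with Nonlocal Weights

### 2.1 The Algorithm

Images are real functions on $\mathbb Z_L\times\mathbb Z_{L'}$, and $\|\cdot\|$ is the $l^2$ norm. Fix a positive kernel $G$ on $\{-r,\dots,r\}^2$ and a search window $\mathcal N=-\mathcal N$ containing $(\pm1,0)$. For a reference image $v$ and a filtering parameter $h>0$, put

$$q_v(x,y)=\sum_tG(t)\big(v(x+t)-v(y+t)\big)^2,\qquad w_v(x,y)=e^{-q_v(x,y)/(2h^2)},$$

$$J_w(u)=\sum_x\Big(\sum_{y\in x+\mathcal N}w(x,y)\,(u(y)-u(x))^2\Big)^{1/2}.$$

The operator $A$ restricts the unitary Fourier transform to a mask. We always assume that the mask contains $0$ and is symmetric about $0$. Then $\Pi=A^*A$ is a real orthogonal projection.

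BOS with weight updating [15, Section 4.2] starts from $u^0$ and $f^0=f$, and reads

$$\begin{cases}v^{k+1}=u^k-\delta A^*(Au^k-f^k)\\ u^{k+1}=\arg\min_u\big(\mu\delta J_{w^{k+1}}(u)+\tfrac12\|u-v^{k+1}\|^2\big)\\ f^{k+1}=f^k+f-Au^{k+1}.\end{cases}\tag{1}$$

Here $w^{k+1}=w_{v^{j+1}}$, where $j=M\lfloor k/M\rfloor$. We take $0<\delta\le1$. The convergence theorem of [15] assumes $\delta<1$, and its compressive sensing experiments use $\delta=1$.

Since $(A^*A+\delta^{-1})^{-1}A^*=\frac{\delta}{1+\delta}A^*$, PBOS with any $\delta>0$ is (1) with $(\delta,\mu)$ replaced by $(\frac\delta{1+\delta},\mu(1+\delta))$. The results of Section 5 therefore apply to PBOS as well.

The iteration is *scale invariant*: multiplying $f$, $u^0$, $h$ and $\mu$ by $S>0$ multiplies all iterates by $S$.

### 2.2 Earlier Work

Updating the graph during reconstruction was also proposed by Peyré, Bougleux and Cohen [11]. Later variational models, such as [2, 8], treat the weights as unknowns of a joint energy, which leads to algorithms different from (1). For plug-and-play methods, Nair, Gavaskar and Chaudhury [10] prove convergence with linear kernel denoisers, that is, with frozen weights. Chan, Wang and Elgendy [3] observe numerically that nonlocal means with input-dependent weights can be expansive. Aleotti et al. [1] study an iterated graph Laplacian as a regularization method. We know of no earlier proof that (1) can fail to converge.

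The idea of embedding arbitrary dynamics in a special class of systems appears in Smale [13] and, for neural networks, in Funahashi and Nakamura [4]. Our quadrilateral is a relative of the Shapley polygons of best response dynamics [5].

### 2.3 Stripe Images

A *stripe image* depends only on the first coordinate, and we identify it with an element of $\mathbb R^{\mathbb Z_L}$. The minimizer in (1) is unique, and (1) commutes with vertical translations. So if the true image and $u^0$ are stripes, all iterates are stripes. They obey (1) in one dimension, with

$$J_w(u)=\sum_x\Big(\sum_y\nu(y-x)\,w(x,y)(u(y)-u(x))^2\Big)^{1/2},\qquad q_v(x,y)=\sum_{|t|\le r}g_t\big(v(x+t)-v(y+t)\big)^2 .$$

Here $g_t=\sum_sG(t,s)>0$, and $\nu(j)$ counts the offsets in $\mathcal N$ with first coordinate $j$. In particular $\nu(1)=\nu(-1)\ge1$. From now on we work in this setting and write $u'(x)=u(x+1)-u(x)$.

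## 3 Sampling Masks

Let $\Omega\subset\mathbb Z_L$ be the set of $j$ for which the frequency $(j,0)$ is measured. Put $m=|\Omega|$ and $D=L-m$. The space $W$ of stripes in $\ker A$ has dimension $D$. Since $0\in\Omega$, the map $\varphi\mapsto\varphi'$ is a bijection of $W$.

Call the mask *$(d,\ell)$-regular* if $D\ge d$, $m\ge\ell$, and no nonzero $\varphi\in W$ vanishes both at $0,\dots,D-d-1$ and at $d$ of the next $\ell$ points.

**Proposition 1.**

*(i) Suppose that $L$ is prime or that $\Omega$ is an interval of $\mathbb Z_L$. Then the mask is $(d,\ell)$-regular whenever $D\ge d$ and $m\ge\ell$. Moreover, any real values at $m$ or fewer points are interpolated by a stripe in the range of $\Pi$.*

*(ii) Fix $d$, $\ell$ and $\theta\in(0,1)$. If each pair $\pm j\neq0$ belongs to $\Omega$ independently with probability $\theta$, then the mask is $(d,\ell)$-regular with probability tending to one as $L\to\infty$.*

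**Proof:** (i) For prime $L$, every square submatrix of $(e^{2\pi\mathrm i jx/L})_{j,x}$ is invertible. This is Chebotarëv's theorem; see [14]. If $\Omega$ is an interval, so is its complement, and the submatrices we need are Vandermonde matrices up to a diagonal factor. Both claims follow, taking real parts for the interpolation.

(ii) The conditions $D\geq d$ and $m\geq \ell$ hold with probability tending to one. Let $\omega_1,\dots,\omega_D$ be the numbers $e^{2\pi\mathrm i j/L}$ with $j\notin\Omega$. Regularity asks that certain determinants $\det(\omega_a^x)$ be nonzero. Each is the Vandermonde determinant times a Schur polynomial $s_\lambda(\omega)$, where $\lambda$ has at most $d$ parts, each at most $\ell$. This is a finite list of partitions, independent of $L$.

By the Frobenius formula [9, Section I.7], $s_\lambda$ is a fixed polynomial in the power sums $S_n=\sum_a\omega_a^n$ with $1\le n\le d\ell$. The monomial $S_1^{|\lambda|}$ has a positive coefficient, and every other monomial has fewer than $|\lambda|$ factors.

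Each $S_n$ is a sum of independent bounded real variables, with mean $O(1)$ and variance $O(L)$. The variance of $S_1$ is asymptotic to $\theta(1-\theta)L$. Hence $S_1/\sqrt L$ converges in law to a nondegenerate Gaussian $Z$, and $L^{-|\lambda|/2}s_\lambda$ converges in law to a positive multiple of $Z^{|\lambda|}$. This limit has no atom at zero. □

For the zero start we will use the condition

$$L\text{ is prime or }\Omega\text{ is an interval},\qquad\text{and}\qquad m\ge D+\ell.\tag{Z}$$

## 4 Construction of the Images

In this section $2\le d\le2r$, $N\ge d$, $\ell=(N+1)(2r+2)$, and the mask is $(d,\ell)$-regular.

### 4.1 Blocks

Let $B_0=\{-r,\dots,D-d+r\}$. Follow it by $N$ consecutive blocks of length $2r+2$,

$$B_i=\{x_i-r,\dots,x_i+1+r\},\qquad i=1,\dots,N.$$

Together these blocks contain at most $D+\ell-3$ points. Each remaining point of $\mathbb Z_L$ is a block by itself.

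The points whose patches lie in $B_0$ form the set $F=\{0,\dots,D-d\}$. Those whose patches lie in $B_i$ are $x_i$ and $x_i+1$. We abbreviate

$$q_i(v)=q_v(x_i,x_i+1)=\sum_{|t|\le r}g_t\,v'(x_i+t)^2 .$$

Let $E$ be the space of stripes that are constant on $F$, and let $V=E\cap W$. Denote the orthogonal projections onto these spaces by $P$ and $P_V$. Regularity, applied to $\varphi'$, has two consequences:

- $\dim V=d$. Since $\dim E=L-D+d$, this gives $E+W=\mathbb R^{\mathbb Z_L}$.
- Any $d$ of the functionals $\varphi\mapsto\varphi'(x_i+t)$, with $1\le i\le N$ and $|t|\le r$, form a basis of $V^*$.

Fix $\delta$, a closed ball $\mathcal B\subset V$ centered at $0$, and signs $\sigma_i=\pm1$. Let $\lambda_1,\dots,\lambda_N$ be affine functions on $V$, taken from a fixed bounded family. Constants below may depend on all the fixed data. They do not depend on $h$, $\mu$, $M$, $k$, or the choice of the $\lambda_i$ within the family.

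**Lemma 1.** *There are constants $R,C_0,C_1>0$ and an image $z\in E$ of bounded norm such that*

$$q_i(z+\varphi)=R^2-\lambda_i(\varphi)+q_i(\varphi)\qquad(\varphi\in V).\tag{2}$$

*Moreover, whenever $\|v-\alpha z-\varphi\|\le1$ for some $\alpha\in[\delta,2]$ and $\varphi\in\mathcal B$:*

*(a) $q_v(x,y)\le C_0$ for $x,y\in F$;*

*(b) $C_0+2\le q_i(v)\le C_1$ and $\sigma_iv'(x_i)\ge1$ for all $i$;*

*(c) $q_v(x,y)\ge2C_1+4$ for every other pair $x\ne y$.*

*Under (Z), $z$ can be chosen with $\Pi z=z$.*

**Proof:** Equip $\mathbb R^{2r+1}$ with the inner product weighted by $g_t$. Consider the map $T_i\varphi=(\varphi'(x_i+t))_{|t|\le r}$ on $V$. Since $d\le2r$, its entries with $t\neq0$ already span $V^*$. So $T_i$ is injective, and its central entry is a linear combination of the others. This relation provides a unit vector $n_i$, orthogonal to the range of $T_i$, with $\sigma_in_i(0)>0$.

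Choose $c_i^0$ in the range of $T_i$ such that $2\langle c_i^0,T_i\varphi\rangle=\lambda_i(0)-\lambda_i(\varphi)$ for all $\varphi\in V$. For large $R$, set

$$c_i=c_i^0+\big(R^2-\lambda_i(0)-|c_i^0|^2\big)^{1/2}n_i .$$

Let $z_0$ vanish on $B_0$ and have increments $z_0'(x_i+t)=c_i(t)$ on $B_i$. Then (2) holds for $z_0$, and $\sigma_iz_0'(x_i)\to\infty$ as $R\to\infty$.

Next let $x\neq y$, and suppose that $x+t$ and $y+t$ lie in a common block for each $|t|\le r$. If the patch of $x$ crossed the end of a block, the patch of $y$ would cross the same end at the same offset, forcing $x=y$. So both patches lie in one block. Hence $x,y\in F$ or $\{x,y\}=\{x_i,x_i+1\}$.

Let $\psi$ be constant on each block, with distinct values on distinct blocks. We have just shown that $q_\psi(x,y)>0$ for all pairs in (c). Put $z=z_0+\Lambda\psi$.

Adding $\Lambda\psi$ affects neither (2), (a) nor (b). Property (a) holds with $C_0$ independent of $R$ and $\Lambda$, because $z$ is constant on $B_0$. We choose $R$ large enough for the lower bounds in (b), then $C_1$ for the upper bound, and finally $\Lambda$ large enough for (c).

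Under (Z), Proposition 1(i) lets us prescribe an element of the range of $\Pi$ on $B_0\cup\dots\cup B_N$ and at two more points. So we may take $z_0$ in this range. Consider the space of $\psi$ in the range that are constant on each block. For each pair in (c), interpolation shows that $q_\psi(x,y)=0$ defines a proper subspace. We take $\psi$ outside these finitely many subspaces and proceed as before. □

### 4.2 The Denoising Step

Put $\beta=e^{-1/(4h^2)}$, so that $\sqrt{w_v}=\beta^{q_v}$. We let $h\to0$ subject to

$$h^2\le\mu\le h^{-2},\qquad M\le1/h.\tag{3}$$

Every positive power of $\beta$ tends to zero faster than every power of $h$. Call $v$ *admissible* if $\|v-\alpha z-\varphi\|\le\beta^{C_0+1}$ for some $\alpha\in[\delta,2]$ and $\varphi\in\mathcal B$. Set

$$\gamma=2\mu\delta\sqrt{\nu(1)},\qquad b_i=\sigma_i(\mathbf 1_{x_i}-\mathbf 1_{x_i+1}),\qquad p_i=P_Vb_i .$$

The vector $p_i$ represents the functional $\varphi\mapsto-\sigma_i\varphi'(x_i)$ on $V$. So any $d$ of the $p_i$ are independent.

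**Lemma 2.** *For small $h$ and admissible $v$ and $\tilde v$, the minimizer $u$ of $\mu\delta J_{w_{\tilde v}}+\frac12\|\cdot-v\|^2$ satisfies*

$$\Big\|u-Pv-\gamma\sum_i\beta^{q_i(\tilde v)}b_i\Big\|\le\beta^{C_1+1}.$$

**Proof:** Write $J=J_{w_{\tilde v}}$. Let $\hat J$ be obtained by setting the weights of the pairs in (c) to zero, and let $\hat u$ be the corresponding minimizer. Then $0\le J-\hat J\le C\beta^{2C_1+4}\|\cdot\|$ and $\|\hat u\|\le\|v\|$. Adding the strong convexity inequalities of the two problems gives

$$\|u-\hat u\|^2\le\mu\delta\big[(J-\hat J)(\hat u)-(J-\hat J)(u)\big]\le\beta^{2C_1+2}.$$

It remains to compute $\hat u$. We have

$$\mu\delta\hat J(a)=\mu\delta J_F(a)+\gamma\sum_i\beta^{q_i(\tilde v)}|a'(x_i)|,$$

where $J_F$ involves only pairs in $F$. The terms depend on disjoint sets of coordinates.

By (a),

$$J_F(a)\ge\beta^{C_0}\sum_{x=0}^{D-d-1}|a'(x)|\ge\beta^{C_0}L^{-1/2}\|a-Pa\|.$$

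Also $\|v-Pv\|\le\beta^{C_0+1}$, because $z,\varphi\in E$. Hence $\langle v-Pv,a\rangle\le\mu\delta J_F(a)$ for all $a$, with equality at $a=Pv$. This is the optimality condition for $\hat u=Pv$ on $F$.

On $\{x_i,x_i+1\}$ the solution is given by shrinkage of the difference. By (b), the difference keeps its sign, so the displacement is exactly $\gamma\beta^{q_i(\tilde v)}b_i$. All other coordinates are unchanged. □

### 4.3 The Reduced Iteration

**Lemma 3.** *On pairs $(e,y)$ with $\Pi y=y$, define a linear map $\mathcal L(e,y)=(e^+,y^+)$ by*

$$e^+=P\big((I-\delta\Pi)e+\delta y\big),\qquad y^+=y-\Pi e^+ .$$

*Then $\mathcal L$ fixes $V\times\{0\}$ pointwise. It leaves the subspace $\{e\perp V\}$ invariant and has spectral radius less than one there.*

**Proof:** The first two claims follow from $P\varphi=\varphi$ and $\Pi\varphi=0$ for $\varphi\in V$. For the third we use the energy from the proof of [15, Theorem 2].

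Let $H=I-\delta\Pi$, which is positive semidefinite, and write $\|e\|_H^2=\langle He,e\rangle$. The vector

$$He+\delta y-e^+=H(e-e^+)+\delta y^+$$

is orthogonal to $E$. Pairing it with $e^+$ gives

$$\|e^+\|_H^2+\delta\|y^+\|^2=\|e\|_H^2+\delta\|y\|^2-\|e-e^+\|_H^2-\delta\|\Pi e^+\|^2 .$$

This identity also holds for complex vectors. For an eigenvector whose eigenvalue has modulus at least one, it forces $H(e-e^+)=0$ and $\Pi e^+=0$. Then $y^+$ is orthogonal to both $E$ and $W$, so $y^+=0$. Also $e^+\in E\cap W$. The eigenvector therefore lies in the complexification of $V\times\{0\}$. □

We treat two kinds of start together. For a start near $z+\mathcal B$, put $\alpha_k=1$ and $\chi_k=0$. For a start near zero, assume $\Pi z=z$ and put $\alpha_0=\chi_0=0$,

$$\alpha_{k+1}=\alpha_k+\delta(1-\alpha_k+\chi_k),\qquad\chi_{k+1}=\chi_k+1-\alpha_{k+1}.$$

The solution is $\alpha_k=1-\cos^k\vartheta\,\cos k\vartheta$, where $\cos\vartheta=\sqrt{1-\delta}$. In both cases $\alpha_k\in[\delta,2]$ for $k\ge1$, and $\alpha_k\to1$. Define

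$$e^k=u^k-\alpha_kz,\qquad y^k=A^*(f^k-f)-\chi_kz,\qquad\varphi^k=P_Ve^k .$$

**Proposition 2.** *Let $f=A\tilde z$, where $\tilde z$ and $u^0$ are stripes with $\|\tilde z-z\|+\|e^0-\varphi^0\|\le\beta^{C_0+2}$. Let $h$ be small and assume (3). As long as $\varphi^0,\dots,\varphi^k\in\mathcal B$, we have $\|e^k-\varphi^k\|\le\beta$, $\|\varphi^{k+1}-\varphi^k\|\le\beta$, and*

$$\varphi^{k+1}=\varphi^k+\gamma\sum_i\beta^{\,q_i(\alpha_{j+1}z+\varphi^k)}\big(p_i+o(1)\big),\qquad j=M\lfloor k/M\rfloor.\tag{4}$$

*The error $o(1)$ tends to zero as $h\to0$, uniformly in $k$, $\mu$, $M$ and the initial data.*

**Proof:** Substitution in (1) gives

$$v^{k+1}=\alpha_{k+1}z+(I-\delta\Pi)e^k+\delta y^k+\delta\Pi(\tilde z-z),\qquad y^{k+1}=y^k-\Pi e^{k+1}+\Pi(\tilde z-z).$$

Suppose that $v^1,\dots,v^k$ are admissible. By Lemma 2, property (b) and $Pz=z$,

$$(e^{n+1},y^{n+1})=\mathcal L(e^n,y^n)+O(\beta^{C_0+3/2})\qquad(n<k).$$

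By Lemma 3, the powers of $\mathcal L$ have summable norms on $\{e\perp V\}$. Therefore

$$\|e^k-\varphi^k\|+\|y^k\|\le C\beta^{C_0+3/2},$$

with $C$ independent of $k$. Consequently $\|v^{k+1}-\alpha_{k+1}z-\varphi^k\|\le\beta^{C_0+1}$. So $v^{k+1}$ is admissible, and the induction continues.

Applying $P_V$ in Lemma 2 now yields

$$\varphi^{k+1}=\varphi^k+\gamma\sum_i\beta^{q_i(v^{j+1})}p_i+O(\beta^{C_1+1}).$$

By (b) and (3), the last term is $o(\gamma\beta^{q_i(v^{j+1})})$ for every $i$.

Each step has length $O(\beta^{C_0+3/2})$ and $k-j<1/h$. Hence $q_i(v^{j+1})=q_i(\alpha_{j+1}z+\varphi^k)+O(\beta)$. Since $\beta^{O(\beta)}\to1$, we obtain (4). □

## 5 Nonconvergence Analysis

### 5.1 Cycles

**Theorem 1.** *Let $r\ge1$ and $\ell=10(r+1)$, and let the mask be $(2,\ell)$-regular. There is a nondegenerate closed quadrilateral curve $\Gamma\subset\ker A$ with the following property.*

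*For every $\delta\in(0,1]$ and $\varepsilon>0$ there are a stripe image $z$ and $h_*>0$ such that, if $h\le h_*$ and (3) holds, then the sequence $(u^k)$ generated by (1) from $f=Az$ and $u^0=z$ is bounded, and its set of cluster points is within Hausdorff distance $\varepsilon$ of $z+\Gamma$.*

*Under (Z), $z$ can be chosen so that the same holds for $u^0=0$. For each fixed $h$, these conclusions persist under sufficiently small stripe perturbations of the true image and of $u^0$.*

**Proof:** We use Section 4 with $d=2$ and $N=4$.

*Step 1: coordinates.* The $p_i$ span four distinct lines in $V$. Relabel them so that their cyclic order is $1,4,2,3$. Choose linear coordinates $(\xi_1,\xi_2)$ in which lines $1$, $4$ and $3$ are the first axis, the diagonal and the second axis. With suitable signs $\sigma_i$, the vectors $p_1,\dots,p_4$ are positive multiples of

$$(1,0),\qquad(\kappa,1),\qquad(0,1),\qquad(-1,-1),$$

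where $0<\kappa<1$. Choose $a\in(1,2)$ so that $K=a^2/(2-a)$ satisfies $1<K<1/\kappa$. Put

$$\lambda_1=-\xi_2,\qquad\lambda_2=\xi_1-\xi_2-1,\qquad\lambda_3=\xi_1,\qquad\lambda_4=\xi_2-a\xi_1 .$$

*Step 2: the limit dynamics.* Consider the differential inclusion

$$\dot\varphi\in\operatorname{conv}\{p_i:\lambda_i(\varphi)=\max_n\lambda_n(\varphi)\}.\tag{5}$$

For $s>1$ put $s_1=1+\kappa(s-1)$, and consider the path

$$(-2s/a,\,-s)\to(1,\,-s)\to(s_1,\,-1)\to(s_1,\,(1+a)s_1)\to(-2Ks_1/a,\,-Ks_1).$$

Its $i$-th side has direction $p_i$. Substitution shows that exactly $\lambda_{i-1}$ and $\lambda_i$ are maximal at the beginning of that side, and exactly $\lambda_i$ and $\lambda_{i+1}$ at its end (indices modulo 4). Hence $\lambda_i$ alone is maximal inside the side.

For $i=1,\dots,4$, the derivatives of $\lambda_{i+1}-\lambda_i$ along the $i$-th and $(i+1)$-st listed directions are

$$(1,\kappa),\qquad(1,1),\qquad(1,a),\qquad(2-a,a).$$

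All are positive. So near such a path the solutions of (5) cross the switching lines transversally, are unique, and follow paths of the same form.

The return map $s\mapsto K(1+\kappa(s-1))$ has slope $K\kappa<1$ and fixed point $K(1-\kappa)/(1-K\kappa)>1$. Let $\Gamma$ be the corresponding closed path. We translate $\Gamma$ and the $\lambda_i$ together so that $0\in\Gamma$.

Because the return map contracts, there are $C$ and $T_0$ with the following property for all small $\rho>0$. Any solution starting within $\rho$ of $\Gamma$ stays within $C\rho$ of $\Gamma$, passes within $C\rho$ of every point of $\Gamma$ before time $T_0$, and is within $\rho/2$ of $\Gamma$ from time $T_0$ on. Fix such a $\rho$, small compared with $\varepsilon/(C+2)$. Let $\mathcal B$ contain all points within $\rho+(T_0+2)(1+\max_i\|p_i\|)$ of $\Gamma$.

*Step 3: perturbations.* For $0<\eta\leq 1$, call a sequence an *$\eta$-path* if there are $t_k\in(0,\eta]$ such that $(\varphi^{k+1}-\varphi^k)/t_k$ lies within $\eta$ of

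$$\operatorname{conv}\{p_i:\lambda_i(\varphi^k)\ge\max_n\lambda_n(\varphi^k)-\eta\}.$$

We interpolate it linearly, with time steps $t_k$.

Consider $\eta$-paths on $[0,T_0+1]$ that start within $\rho$ of $\Gamma$, and let $\eta\to0$. They are uniformly Lipschitz, so they have uniformly convergent subsequences. Every limit solves (5). Indeed, an index that is not maximal at a point of the limit curve is eventually not used near that point, so the difference quotients there lie in the set in (5).

We can therefore fix $\eta$, with $\eta(1+\max_i\|p_i\|)\le\rho/2$, so that every such path is within $\rho/2$ of a solution starting within $\rho$ of $\Gamma$. The path stays in $\mathcal B$. It has a node at some time in $[T_0,T_0+1]$, and this node is again within $\rho$ of $\Gamma$.

If $\sum t_k=\infty$, the argument repeats indefinitely. The cluster set of the path is then within Hausdorff distance $(C+1)\rho$ of $\Gamma$.

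*Step 4: the image.* Put $C_2=1+\max_i\max_{\varphi\in\mathcal B}q_i(\varphi)$, and choose $T$ with $T\eta\ge2C_2+1$. Apply Lemma 1 to the functions $T\lambda_i$. By (2) and $\alpha_k\to1$, there is $k_0$, independent of $h$, such that

$$|q_i(\alpha_{j+1}z+\varphi)-R^2+T\lambda_i(\varphi)|\le C_2\qquad(j\ge k_0,\ \varphi\in\mathcal B).$$

If $\lambda_i(\varphi^k)<\max_n\lambda_n(\varphi^k)-\eta$, the $i$-th coefficient in (4) is thus at most $\beta$ times the largest one.

For small $h$, the sequence $(\varphi^k)_{k\ge k_0+M}$ is therefore an $\eta$-path while it remains in $\mathcal B$, with

$$t_k=\gamma\sum_i\beta^{q_i(\alpha_{j+1}z+\varphi^k)}\ge\gamma\beta^{C_1}.$$

For either start, $\varphi^0$ is zero, or arbitrarily small after a perturbation. The first $k_0+M$ steps move it by at most $(k_0+1/h)\beta$. Step 3 applies, and $\limsup_k\|u^k-z-\varphi^k\|\le\beta$ completes the proof. □

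**Corollary 1.** *Let the mask be as in Theorem 1, and fix any $h,\mu>0$, $\delta\in(0,1]$ and $M\ge1$. There are a stripe image $z$ and $c>0$ such that, for all large $S$, the cluster set of (1) with $f=A(Sz)$ and $u^0=Sz$ has diameter at least $c\|Sz\|$. Under (Z), the same holds with $u^0=0$.*

**Proof:** Take $\varepsilon=\frac14\operatorname{diam}\Gamma$. By scale invariance, the iterates are $S$ times those for the image $z$ with parameters $h/S$ and $\mu/S$. For large $S$ these parameters satisfy the hypotheses of Theorem 1. □

### 5.2 Arbitrary Vector Fields

**Theorem 2.** *Let $2\le d\le2r$, let $X$ be a continuous vector field on a compact set $\mathcal K\subset\mathbb R^d$, and let $\varepsilon>0$. There is an $\ell$, depending only on $X$, $\mathcal K$, $\varepsilon$ and $r$, with the following property.*

*For every $(d,\ell)$-regular mask and all $h,\mu>0$, $\delta\in(0,1]$ and $M\ge1$, there are a stripe image $z$, a linear injection $\iota:\mathbb R^d\to W$ and $\tau\in(0,\varepsilon)$ as follows. Run (1) from $f=Az$ and $u^0=z+\iota\zeta^0$, and let $\iota\zeta^k$ be the orthogonal projection of $u^k-z$ onto the range of $\iota$. Then*

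$$\Big\|\frac{\zeta^{k+1}-\zeta^k}{\tau}-X(\zeta^k)\Big\|\le\varepsilon\qquad\text{as long as }\zeta^0,\dots,\zeta^k\in\mathcal K .$$

**Proof:** By the Stone–Weierstrass theorem, there are vectors $a_n,k_n\in\mathbb R^d$ such that $\sum_{n=1}^{n_0}a_ne^{\langle k_n,\zeta\rangle}$ is within $\varepsilon/3$ of $X$ on $\mathcal K$. Take $N=dn_0$ and $\ell=(N+1)(2r+2)$.

By scale invariance we may let $h\to0$ with $\mu/h$, $\delta$ and $M$ fixed. Then (3) eventually holds. Identify $V$ isometrically with $\mathbb R^d$, let $\mathcal B$ be the unit ball, and put $\iota\zeta=h^2\zeta$.

Divide the indices $i$ into $n_0$ groups of size $d$. The $p_i$ in group $n$ form a basis. With suitable signs $\sigma_i$ we can therefore write $a_n=\sum c_ip_i$, summed over that group, with $c_i\ge0$. Replace any zero coefficients by positive ones, changing the field by at most $\varepsilon/3$ on $\mathcal K$.

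For $i$ in group $n$, apply Lemma 1 with

$$\lambda_i(\varphi)=4\langle k_n,\varphi\rangle+4h^2\log c_i .$$

These functions form a bounded family for $h\le1$. By (2), uniformly on $\mathcal K$,

$$\beta^{q_i(z+h^2\zeta)}=\beta^{R^2}c_i\,e^{\langle k_n,\zeta\rangle}e^{-h^2q_i(\zeta)/4}=\beta^{R^2}c_i\,e^{\langle k_n,\zeta\rangle}(1+o(1)).$$

The claim now follows from (4), with $\alpha_k=1$ and $\tau=\gamma\beta^{R^2}/h^2\to0$. □

**Corollary 2.** *Let $r\ge2$. There are an integer $\ell$, a half-plane $\Sigma\subset\mathbb R^3$ and disjoint compact sets $Q_0,Q_1\subset\Sigma$ with the following property. For every $(3,\ell)$-regular mask and all parameters as in Theorem 2, there are $z$ and $\iota$ such that every sequence $(s_n)\in\{0,1\}^{\mathbb N}$ is realized: for some $\zeta^0$, the polygon through $\zeta^0,\zeta^1,\dots$ makes its $n$-th passage through $\Sigma$ in $Q_{s_n}$, for all $n$.*

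**Proof:** Take Smale's horseshoe map $\Phi$ of a disc [12], isotopic to the identity and equal to the identity near the boundary. In suitable coordinates the disc contains $Q=[-1,1]^2$ in its interior, and $Q$ contains disjoint vertical strips $Q_0$ and $Q_1$. The map $\Phi$ sends each strip into $\mathbb R\times(-1,1)$. It sends the two vertical sides of each strip strictly to opposite sides of $[-1,1]\times\mathbb R$.

Let $X$ be a smooth suspension of $\Phi$ on a solid torus $\mathcal K\subset\mathbb R^3$, with angular speed one. Let $\Sigma$ be the half-plane of angle zero. Apply Theorem 2 with small $\varepsilon$.

By Gronwall's inequality, a polygon passing through $Q_0\cup Q_1$ stays in $\mathcal K$ for another turn, with strictly increasing angle. It returns so close to the image under $\Phi$ that the two mapping properties above persist. The iterates of (1) depend continuously on $\zeta^0$, and hence so do the successive return points.

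We finish with the usual argument for topological horseshoes [7]. Let $I_0$ be a segment of starting points crossing $Q_{s_0}$ horizontally. Suppose that the $n$-th passages of a closed subsegment $I_n$ form a path in $Q_{s_n}$ joining its vertical sides. The next passages then form a path that crosses all of $Q$. So a closed subsegment $I_{n+1}\subset I_n$ has the same property for $Q_{s_{n+1}}$. Any $\zeta^0\in\bigcap_n I_n$ realizes the sequence. □

## 6 Examples

### 6.1 The Patches and Graph Used in Practice

For the $5\times5$ patches of [15], Theorem 1 has $\ell=30$. At width $L=257$, it applies to every mask that measures at least 30 frequencies of the horizontal axis and misses at least two. The zero start is covered when, in addition, $m\geq144$. In particular, one missing pair of conjugate coefficients on that axis is enough.

The implementation in [15] keeps, for each pixel, the four adjacent pixels and the ten best matches in a $21\times21$ window. On a stripe image, the twenty other window pixels in the same column are perfect matches. If ties are resolved in their favor, all the additional edges are vertical. Such edges leave $J_w$ unchanged on stripes and can only increase it elsewhere, so they do not change the minimizer in (1). The iteration is then the one whose window $\mathcal N$ consists of the four adjacent pixels, and Section 5 applies.

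### 6.2 A Fast Oscillation

When $\mu/h$ is not small, there is also an elementary example with period two in its on-off pattern. It needs no missing data.

**Proposition 3.** *Let $L$ be even, $\sum G=1$ and $\delta=M=1$, and suppose that the frequency $(L/2,0)$ is measured. Let $\nu_o$ be the number of offsets in $\mathcal N$ with odd first coordinate, and assume $\mu\sqrt{\nu_o}\ge2h$. Then there is $a>0$ such that, for $z(x)=a(-1)^x$, $f=Az$ and $u^0=0$, we have $u^k=0$ for odd $k$ and $\|u^k\|\ge1.9\|z\|$ for even $k\ge2$.*

**Proof:** By symmetry, $v^k=v_k(-1)^x$ and $u^k=u_k(-1)^x$. Put $\tau(v)=2\mu\sqrt{\nu_o}\,e^{-v^2/h^2}$. Then (1) becomes

$$v_1=a,\qquad u_k=\max\{v_k-\tau(v_k),0\},\qquad v_{k+1}=a+\min\{v_k,\tau(v_k)\}.$$

Choose $a$ with $\tau(1.1a)=1.1a$. Since $1.1e^{1.21}<4$, we have $a>h$. Hence $\tau(2a)=1.1a\,e^{-2.79a^2/h^2}<0.1a$.

If $v_k\in[a,1.1a]$, then $u_k=0$ and $v_{k+1}\in[2a,2.1a]$. It follows that $u_{k+1}\ge1.9a$ and $v_{k+2}\in[a,1.1a]$. □

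For a full $21\times21$ window, the hypothesis holds as soon as $\mu\ge0.14h$.

## 7 Discussion

The fixed-weight convergence theorem of [15] does not extend to weight updating for any choice of $h$, $\mu$, $M$ and $\delta\in(0,1]$ made independently of the image. A positive theorem must restrict the images, tie the parameters to the data, or change the updating rule.

The constructions have limits. In Theorems 1 and 2 the steps are exponentially small in the squared ratio of contrast to $h$. A stopping test based on the residual and the step length would therefore halt, although the iterates still have far to travel. We prove stability only under stripe perturbations, and we make no claim about natural images. For a general mask with low sampling density, such as the 30% used in [15], Theorem 1 starts at the true image. Whether such cycles can be reached from zero for almost all of these masks and all parameters remains open.
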